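# Overfastened CROWN: Optimizing the Tightest Bounding Lines Is NP-Hard Under Exact Pre-activation Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Many robustness verifiers replace each activation by two bounding lines and then tune the lines. FROWN (Lyu et al. 2020) and its successors search only among the *tightest* lines, those that no other valid line dominates. We determine what this restriction costs. It costs nothing when the pre-activation bounds come from the relaxation itself. When they are exact, it makes the search NP-hard, already for ReLU, Sigmoid or Tanh networks with one input and three hidden layers. For $N$ neurons and any fixed $B\ge1$, it is NP-hard to tell whether the tightest lines certify radius $1$ or no lines with slopes in $[-B,B]$ certify radius $2^{-N}$. Unrestricted slopes, by contrast, give the value of a convex program. Two hidden layers do not suffice for hardness of this kind, since the search then reduces to a convex program too. For a constant gap in the radius, hardness persists up to $B=N^\theta$ for every $\theta<1$. For ReLU the gap problem is polynomial-time solvable at $B=8N^{3/2}$, and at $B=8N$ if Bang's affine plank conjecture holds.

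**Table 1: List of Notations**

| Notation | Definition | Notation | Definition |
|---|---|---|---|
| $F$ | scalar network output | $\mathbb B$ | $\{\mathbf x:\lVert\mathbf x-\mathbf x_0\rVert_p\le\epsilon\}$ |
| $L$, $N$ | numbers of hidden layers and neurons | $I_j=[l_j,u_j]$ | pre-activation interval of neuron $j$ |
| $z_j$, $a_j$ | pre-activation and activation | $\lambda_j$, $\nu_j$ | their coefficients in the backward pass |
| $S_j^L$, $S_j^U$ | slopes of the tightest lines | $D(\lambda)$ | closed-form lower bound on $F$ |
| $[K]$ | $\{1,\dots,K\}$ | $\operatorname{osc}_I g$ | $\max_I g-\min_I g$ |

## Introduction

Small input perturbations can change the prediction of a neural network (Szegedy et al. 2014), and deciding exactly whether they do is NP-hard (Katz et al. 2017). Scalable verifiers therefore compute a lower bound on the classification margin. Fast-Lin (Weng et al. 2018), the dual network of Wong and Kolter (2018) and CROWN (Zhang et al. 2018) enclose each activation between two lines and substitute these lines backwards. Salman et al. (2019) showed that a layer-wise convex relaxation, customarily called the LP problem, limits all such methods.

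Lyu et al. (2020) made the lines optimization variables in FROWN, and reduced the search space in two steps. They first proved that the intercept of a line should always be the best one for its slope (their Theorem 3). They then kept only the tightest lines. The second step was made for ease of implementation, with the expectation that undoing it would give better bounds. It has since become standard. α-CROWN (Xu et al. 2021) and its reimplementations (LeCates and Wu 2026) use these lines for ReLU, and Kern et al. (2026) use them for general activations.

The resulting objective is known to be non-convex (Lyu et al. 2020), but its optimum is usually identified with the LP value. Xu et al. (2021, Section 3.1) state this identity for equal pre-activation bounds, and observe that it fails after neurons are split. β-CROWN adds multipliers for the splits and states the identity for fixed pre-activation bounds (Wang et al. 2021, Corollary 3.2.1). However, pre-activation bounds need not come from the relaxation. They can be tightened by other means, such as mixed-integer programming (Badilla et al. 2023). We know of no published hardness result for the search over lines in that setting.

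In this article, we ask how far the search space of FROWN can be reduced, and provide three contributions:

1. We prove that the tightest lines attain the LP value when every pre-activation bound is implied by the relaxation of the earlier layers. Within FROWN's own pipeline, the larger search space therefore has the same optimum. Without this condition the identity fails by an arbitrary amount, even with three neurons and no splits.
2. Our main result is that, with exact pre-activation bounds, the radius certified by the tightest lines is NP-hard to approximate within an exponential factor. This holds for ReLU, Sigmoid and Tanh, and for every larger search space whose slopes are bounded by a constant. The hard networks compute a constant function, and the LP problem certifies all of them. The hardness is thus created entirely by discarding lines.
3. We show that the depth in this result is the smallest at which the search is not a convex program in disguise. For ReLU, we also locate the slope bound at which the hardness ends: its exponent in $N$ lies between $1$ and $3/2$, and equals $1$ under Bang's conjecture.

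## Backgrounds

**Definitions.** We consider networks

$$\mathbf z^{(k)}=\mathbf W^{(k)}\mathbf a^{(k-1)}+\mathbf b^{(k)},\qquad \mathbf a^{(k)}=\sigma(\mathbf z^{(k)}),\qquad k\in[L],$$

with $\mathbf a^{(0)}=\mathbf x\in\mathbb B$ and margin $F(\mathbf x)=\mathbf w^\top\mathbf a^{(L)}+b$. The activation $\sigma$ is ReLU, Sigmoid or Tanh, so it is nondecreasing and $1$-Lipschitz. Hidden neurons are indexed by $j\in[N]$, and each is assumed to have a nonzero outgoing weight.

An interval $I_j=[l_j,u_j]$ with $l_j<u_j$ is *valid* if it contains the range of $z_j$ over $\mathbb B$. It is *exact* if it equals that range. A nonnegative lower bound on $F$ over $\mathbb B$ *certifies* the radius $\epsilon$.

**The LP problem.** Fix valid intervals, and let $\underline\sigma_j$ and $\overline\sigma_j$ be the convex and concave envelopes of $\sigma$ on $I_j$. Let $\mathcal R_k$ be the set of assignments to the input and the first $k$ layers that satisfy $\mathbf x\in\mathbb B$, the affine equations, and

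$$z_j\in I_j,\qquad \underline\sigma_j(z_j)\le a_j\le\overline\sigma_j(z_j).$$

This set is nonempty, compact and convex. We write $\gamma_{\rm LP}$ for the minimum of $\mathbf w^\top\mathbf a^{(L)}+b$ over $\mathcal R_L$. For ReLU this is the triangle relaxation. In general it is a convex program.

**CROWN solutions.** It is convenient to write the backward pass in the Lagrangian form of Dvijotham et al. (2018). For $\lambda\in\mathbb R^N$, set

$$\nu^{(L)}=\mathbf w,\qquad \nu^{(k-1)}=(\mathbf W^{(k)})^\top\lambda^{(k)},\qquad g_j(z)=\nu_j\sigma(z)-\lambda_jz. \tag{1}$$

We give the input the index $0$, with $z_0=\mathbf x$, $I_0=\mathbb B$ and $g_0(\mathbf x)=\nu^{(0)}\cdot\mathbf x$. The affine equations telescope to

$$F(\mathbf x)=b+\sum_{j=1}^N\lambda_jb_j+\sum_{j=0}^N g_j(z_j(\mathbf x)). \tag{2}$$

Hence $F$ is bounded below on $\mathbb B$ by the continuous concave function

$$D(\lambda)=b+\sum_{j=1}^N\lambda_jb_j+\sum_{j=0}^N\min_{I_j}g_j. \tag{3}$$

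CROWN substitutes the lower line of neuron $j$ when $\nu_j\ge0$ and the upper line otherwise. If that line has slope $s_j$, then $\lambda_j=s_j\nu_j$. With the best intercepts the closed-form bound is exactly $D(\lambda)$, and with other intercepts it is no larger.

**Search spaces.** The tightest lower and upper lines are the supporting lines of the envelopes with slopes in

$$S_j^L=[\underline\sigma_j'(l_j^+),\ \underline\sigma_j'(u_j^-)],\qquad S_j^U=[\overline\sigma_j'(u_j^-),\ \overline\sigma_j'(l_j^+)].$$

These are the lines in Table 2 of Lyu et al. (2020). Both sets lie in $[0,1]$. If $\sigma$ is convex on $I_j$, then $S_j^U$ contains only the chord slope. For a ReLU with $l_j<0<u_j$, we have $S_j^L=[0,1]$.

Write $S_j=S_j^L$ if $\nu_j\ge0$ and $S_j=S_j^U$ otherwise. Table 2 lists the search spaces that we compare.

**Table 2: Search spaces of bounding lines**

| Lines | Constraint on each neuron $j$ | Supremum of $D$ |
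|---|---|---|
| tightest | $\lambda_j\in\nu_jS_j$ | $\gamma_{\rm tight}$ |
| slopes in $[-B,B]$, with $B\ge1$ | $\lvert\lambda_j\rvert\le B\lvert\nu_j\rvert$ | $\gamma_B$ |
| all slopes | $\nu_j=0\Rightarrow\lambda_j=0$ | $\gamma_\infty$ |

Clearly $\gamma_{\rm tight}\le\gamma_B\le\gamma_\infty$. The first two feasible sets are compact, so their suprema are attained. The last row is the space left by Theorem 3 of Lyu et al. The middle row includes horizontal lines, so it also covers methods that stop the substitution early and use interval bounds.

## Relation Between the LP Problem and FROWN Solutions

The self-consistency condition of Lyu et al. asks that the same lines be used for all bounds. The condition that matters here concerns the intervals.

**Condition 1 (Implied intervals).** *Call the interval of a neuron $j$ in layer $k$ implied if $\mathbf W^{(k)}_{j,:}\mathbf a^{(k-1)}+b_j\in I_j$ at every point of $\mathcal R_{k-1}$. The condition is that all intervals are implied.*

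Valid intervals in the first layer are always implied. So are the intervals computed layer by layer by interval arithmetic, CROWN, FROWN or the LP problem, because these methods only combine inequalities that hold on $\mathcal R_{k-1}$.

**Theorem 1.** *Fix valid intervals, and let $J\subseteq[N]$ contain every neuron whose interval is not implied. Then*

$$\gamma_{\rm LP}=\sup\{D(\lambda):\lambda_j\in\nu_jS_j\text{ for all }j\notin J\}.$$

*Moreover, $\gamma_\infty=\gamma_{\rm LP}$. Under Condition 1, $\gamma_{\rm tight}=\gamma_B=\gamma_\infty=\gamma_{\rm LP}$.*

The proof is in Section A.1. It refines the duality arguments of Wong and Kolter (2018), Salman et al. (2019) and Wang et al. (2021), and the case $J=[N]$ is ordinary strong duality. What we add is the identification of the neurons that can do without a free multiplier. In particular, when FROWN is run to optimality at every layer, enlarging its search space changes none of its bounds.

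Condition 1 cannot be dropped.

**Example 1.** Let $\sigma$ be ReLU, $x\in[-1,1]$ and $M>0$. Consider

$$a_1=a_2=\sigma(x),\qquad z_3=(M+2)a_1-Ma_2-1,\qquad F=1-\sigma(z_3).$$

All three exact intervals are $[-1,1]$. The triangle constraints give $a_3\le1$, so $\gamma_{\rm LP}=\min F=0$.

The only tightest upper line of the third neuron is $(z_3+1)/2$. Hence $\gamma_{\rm tight}$ is at most the minimum of $1-(z_3+1)/2$ over $\mathcal R_1$. The point $(x,a_1,a_2)=(0,\frac12,0)$ gives $\gamma_{\rm tight}\le\frac12-\frac M4$. No neuron is split here, so the identities quoted in the introduction need a hypothesis such as Condition 1.

## Overfastened CROWN

Example 1 shows that the tightest lines can fail to use the information in a good interval. We now show that deciding whether they can use it is intractable.

The reduction starts from 2-coloring a 3-uniform hypergraph so that no edge is monochromatic, which is NP-complete (Lovász 1973). For a hypergraph $H$, let $n$ be the number of vertices and $h$ the number of vertices plus edges.

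**Theorem 2.** *Let $\sigma$ be ReLU, Sigmoid or Tanh. Given a 3-uniform hypergraph $H$, an integer $B\ge1$ and a rational $\eta\in(0,\frac12]$, one can construct a network with rational weights, a scalar input centered at $x_0=0$, three hidden layers and*

$$N=O\big(hB\min\{B,\ n/\eta\}\big)$$

*neurons. The construction takes time polynomial in $h$, $B$ and the bit length of $\eta$, and has the following properties.*

1. *$F\equiv1$. At $\epsilon=1$ the exact intervals are given by explicit formulas, and with them $\gamma_\infty=\gamma_{\rm LP}\ge\frac12$.*
2. *If $H$ is 2-colorable, then $\gamma_{\rm tight}\ge\frac12$ at $\epsilon=1$ with the exact intervals.*
3. *If $H$ is not 2-colorable, then $\gamma_B<0$ for every $\epsilon\ge\eta$ and every choice of valid intervals.*

Part 2 uses only the tightest lines, while part 3 excludes all lines of bounded slope. The theorem therefore applies at once to every search space between the two.

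The mechanism is as follows. A line of bounded slope can produce a nonzero $\lambda_j$ only if $\nu_j$ stays away from zero, on one side or the other. Our network forces many multipliers to be nonzero, and makes the corresponding $\nu_j$ prescribed linear forms in the slopes of the last hidden layer. A certificate must then avoid a family of *planks*, the slabs around the kernels of these forms. We give the construction here and verify it in Sections A.2 and A.3.

**The planks.** Let $Q$ be a positive multiple of $4$, and let $\xi=(\xi_0,\dots,\xi_n)$. The $h$ *base forms* are $\xi_i$ for each vertex $i\in[n]$ and $\xi_i+\xi_{i'}+\xi_{i''}$ for each edge $\{i,i',i''\}$. For every base form $y$ and every $t\in\frac1Q\mathbb Z\cap[-\frac34,\frac34]$, take the two forms

$$y-t\xi_0\qquad\text{and}\qquad\xi_0-ty.$$

This gives $K=h(3Q+2)$ nonzero forms, which we write as $f_r(\xi)=\sum_iG_{ri}\xi_i$ for $r\in[K]$. Keeping linear forms away from zero is a known hard problem (see Luo et al. 2007). We need the following version with an adjustable gap.

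**Lemma 1.** *If $H$ is 2-colorable, then some $\xi\in\{\pm1\}^{n+1}$ satisfies $\frac14\le|f_r(\xi)|\le2$ for all $r$. Otherwise, every $\xi\in\mathbb R^{n+1}$ satisfies $|f_r(\xi)|\le2\|\xi\|_\infty/Q$ for some $r$.*

Proof: Encode a proper coloring by signs and put $\xi_0=1$. Every base form then equals $\pm1$, which gives the first claim.

For the second, suppose that $|f_r(\xi)|>2\|\xi\|_\infty/Q$ for all $r$. Taking $t=0$ shows that $\xi_0$ and all base forms are nonzero. If $|y|\le\frac34|\xi_0|$ for a base form $y$, the grid point $t$ nearest to $y/\xi_0$ gives $|y-t\xi_0|\le\|\xi\|_\infty/(2Q)$. If $|\xi_0|\le\frac34|y|$, the grid point nearest to $\xi_0/y$ gives $|\xi_0-ty|\le3\|\xi\|_\infty/(2Q)$. Both are excluded, so $\frac34<|y/\xi_0|<\frac43$ for every base form.

An edge whose three coordinates have the same sign would have $|y/\xi_0|>\frac94$. Hence the signs of $\xi$ color $H$ properly. □

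**The signals.** Put $\beta=1$ for ReLU and $\beta=-2$ for Sigmoid and Tanh. For $\delta\in(0,1]$, define the monotone functions

$$\begin{aligned}
q_2(x)&=\beta-2\sigma(x), & q_3(x)&=\beta-2\sigma(q_2(x)),\\
v_2(x)&=\beta+\delta\sigma(x), & v_3(x)&=\beta+\sigma(v_2(x)).
\end{aligned}$$

Neurons with pre-activation $q_2$ or $q_3$ will have freedom in their slopes. Neurons with pre-activation $v_2$ or $v_3$ will be nearly linear. Write $\Delta f=f(\eta)-f(0)$.

**Lemma 2.** *There is a rational $c\in(0,\frac12]$, depending only on $\sigma$, such that the following hold for all $\eta\in(0,\frac12]$, $\delta\in(0,1]$ and $k\in\{2,3\}$.*

- *(P1) The interval $q_k([-1,1])$ has length at most $4$. If $m$ is its chord slope, then $S^U=\{m\}$ and $S^L\supseteq[m-c,m+c]$.*
- *(P2) The chord slope $m_k$ of $v_k([-1,1])$ lies in $S^L\cap S^U\cap(0,1]$. The oscillation of $\sigma(z)-m_kz$ on this interval is at most $4\delta^2$.*
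- *(P3) $|\Delta q_3|\ge c\eta$, $\ \Delta v_2\ge c\delta\eta$, $\ \Delta v_3\ge c^2\delta\eta$, and $\Delta(\sigma\circ v_k)\ge c\,\Delta v_k$.*
- *(P4) For every real $s$, the oscillation of $\sigma(x)-sx$ on $[-\eta,\eta]$ is at least $c\eta^3$.*

Proof: For ReLU, the two intervals in (P1) are $[-1,1]$, and $\sigma$ is the identity on the ranges of $v_2$ and $v_3$. Also $\Delta q_3=4\eta$ and $\Delta v_2=\Delta v_3=\delta\eta$. This gives (P1)–(P3).

For Sigmoid and Tanh, all four ranges lie in $(-4,0)$, where $\sigma$ is strictly convex. Each chord slope is therefore interior to $S^L$. This gives (P1), since the ranges of $q_k$ do not depend on $\delta$ or $\eta$. The ranges of $v_k$ have length at most $2\delta$ and $|\sigma''|\le1$, so $|\sigma'-m_k|\le2\delta$ on them, which gives (P2). Property (P3) holds because $\sigma'$ has a positive minimum on $[-4,1]$.

For (P4), a second difference is unaffected by the term $sx$, and its modulus is at most twice the oscillation. For ReLU, $\sigma(-\eta)-2\sigma(0)+\sigma(\eta)=\eta$. For Sigmoid and Tanh, there is $c'>0$ with $-\sigma''(t)\ge c't$ on $[0,\frac12]$, so

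$$|\sigma(0)-2\sigma(\eta/2)+\sigma(\eta)|=\int_0^\eta|\sigma''(t)|\min\{t,\eta-t\}\,dt\ge c'\eta^3/8.\qquad\square$$

**The network.** Set

$$\omega=\frac1{200(n+1)},\qquad \rho=\min\Big\{2B,\ \frac4{c\eta\omega}\Big\},$$

and let $Q$ be the least multiple of $4$ exceeding $128B\rho/c^4$. This fixes $K$ and $G$. Then set

$$\delta=\frac{c^3\eta}{256},\quad T=\frac4{c^3\delta\eta},\quad \tau=\frac{\omega c^2}{4K},\quad \kappa=\frac\tau T,\quad M=\frac8{c^3\eta^3\tau}.$$

Table 3 defines the hidden layers. In it, $a(\cdot)$ denotes the activation of a neuron, and

$$e_r=a(X_r^+)-a(X_r^-),\qquad d_r=a(Y_r^+)-a(Y_r^-).$$

**Table 3: The hard network, with $r\in[K]$ and $0\le i\le n$**

| Layer | Neurons | Pre-activation | Its value at $x$ |
|---|---|---|---|
| 1 | $C_1$, $X_r^\pm$ | $x$ | $x$ |
| 2 | $C_2$ | $\beta-2a(C_1)$ | $q_2(x)$ |
| 2 | $Y_r^\pm$ | $\beta-2a(C_1)+Me_r$ | $q_2(x)$ |
| 2 | $A_2^+$ | $\beta+\delta a(C_1)-M\kappa\sum_re_r$ | $v_2(x)$ |
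| 2 | $A_2^-$ | $\beta+\delta a(C_1)$ | $v_2(x)$ |
| 3 | $Z_i^\pm$ | $\beta-2a(C_2)+\frac1K\sum_rG_{ri}d_r$ | $q_3(x)$ |
| 3 | $A_3^\pm$ | $\beta+a(A_2^\pm)$ | $v_3(x)$ |

The output is

$$F=1+\omega\sum_{i=0}^n\big(a(Z_i^+)-a(Z_i^-)\big)+T\big(a(A_3^+)-a(A_3^-)\big).$$

The differences $e_r$ and $d_r$ vanish on every actual input, although a relaxation does not see this. This is the familiar dependency effect of interval analysis. The last column of Table 3 follows, and so does $F\equiv1$.

The exact intervals at $\epsilon=1$ are obtained by evaluating that column at $x=\pm1$. For ReLU they are rational. The network has $N=4K+2n+8$ neurons, which is within the bound in Theorem 2.

**Consequences.** Let $\mathrm{Gap}(B,\eta)$ be the following promise problem. The input is a network with one input and three hidden layers, together with formulas for its exact intervals at $\epsilon=1$. The task is to distinguish the conclusion of part 2 of Theorem 2 from that of part 3.

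**Corollary 1.** *For each of ReLU, Sigmoid and Tanh:*

1. *$\mathrm{Gap}(B,2^{-N})$ is NP-hard for every fixed $B\ge1$.*
2. *$\mathrm{Gap}(N^\theta,\eta)$ is NP-hard for every fixed $\theta\in[0,1)$ and $\eta\in(0,\frac12]$.*
3. *Under the Exponential Time Hypothesis, $\mathrm{Gap}(B,\eta)$ with $B$ and $\eta$ fixed cannot be solved in time $2^{o(N)}$ times a polynomial in the input length.*

Proof: For fixed $B$, we have $N\le N_0=O(h)$ whatever $\eta$ is. Applying Theorem 2 with $\eta=2^{-N_0}$ gives the first claim.

For the second, take $B=h^d$ with an integer $d$ satisfying $\theta(d+2)<d$. Then $N=O(h^{d+2})$, so $N^\theta\le B$ for large $h$.

For the third, $N=O(h)$ and the input length is polynomial in $h$. The sparsification lemma (Impagliazzo, Paturi, and Zane 2001) and the standard linear-size reduction from 3-SAT exclude time $2^{o(h)}$ for hypergraph 2-coloring. □

## Limits of the Lower Bound

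We now examine whether Theorem 2 could hold with fewer layers or steeper lines. We call an instance *polyhedral* if $\sigma$ is ReLU, $p\in\{1,\infty\}$, and all data, including the intervals, are rational. In that case each $\min_{I_j}g_j$ with $j\ge1$ is attained at $l_j$, $u_j$ or $0$. Maximizing $D$ under linear constraints is then a linear program of polynomial size.

**Theorem 3.** *For $L\le2$ and any valid intervals, each of $\gamma_{\rm tight}$ and $\gamma_B$ is the maximum of the concave function $D$ over a product of intervals. For polyhedral instances with $L\le2$ and rational $B$, both are computable in polynomial time. For polyhedral instances of any depth, $\gamma_{\rm tight}$ is computable by $2^N$ linear programs, and deciding $\gamma_{\rm tight}\ge0$ is NP-complete.*

Proof: In the last hidden layer, $\nu^{(L)}=\mathbf w$ is constant. The constraints of Table 2 on that layer are therefore fixed intervals, which settles $L=1$.

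For $L=2$, recall that first-layer intervals are implied. Equation (4) in Section A.1 shows that, for each $\lambda^{(2)}$, the optimum over $\lambda^{(1)}$ is the same whether $\lambda^{(1)}$ is free or restricted to the tightest lines. The constraints on $\lambda^{(1)}$ can thus be dropped in both search spaces.

At any depth, fixing the signs of all $\nu_j$ makes the constraints $\lambda_j\in\nu_jS_j$ linear. This gives the $2^N$ programs and membership in NP. Hardness is Theorem 2. □

For ReLU, both the depth in Theorem 2 and the exponential running time in Corollary 1 are therefore optimal, the latter up to the constant in the exponent.

The admissible size of $B$ is governed by a covering question. The *relative width* of a plank with respect to a convex body is its width divided by the width of the body in the same direction. Bang (1951) conjectured that planks covering a convex body have total relative width at least $1$. Bakaev and Yehudayoff (2026) proved that, for a convex body in $\mathbb R^d$, the total is at least $2/(1+\sqrt d)$.

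**Theorem 4.** *For polyhedral instances of any depth with valid intervals, there is a polynomial-time test with the following properties.*

- *It accepts whenever $\gamma_{\rm tight}\ge0$.*
- *Whenever it accepts, $\gamma_B\ge0$ for $B=8N^{3/2}$. If Bang's conjecture holds, the same is true for $B=8N$.*

The proof is in Section A.4. Running the test at $\epsilon=1$ solves $\mathrm{Gap}(8N^{3/2},\eta)$ for ReLU. Extending part 2 of Corollary 1 to any $\theta>1$ for ReLU would therefore refute Bang's conjecture or prove $\mathrm P=\mathrm{NP}$.

### Discussion

Theorem 1 suggests a simple rule for verifiers that import tightened intervals. Each neuron whose interval is not implied should receive a free multiplier $\lambda_j$, much as split neurons do in β-CROWN. The other neurons can keep their tightest lines, and the supremum is then the LP value. By Theorem 2, widening the slope range by a constant is not a substitute.

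Our statements concern global optima, and not the progress of a fixed number of gradient steps. The hard networks contain duplicated neurons and large weights, so they do not indicate how large the loss is on trained networks. The hardness also requires intervals that violate Condition 1, and so it does not apply to FROWN with its own intervals. Finally, Theorem 4 covers only ReLU, and leaves the range between $N$ and $N^{3/2}$ unresolved unconditionally.

## Conclusion

We have determined the effect of the two reductions of the search space in FROWN. Fixing the intercepts always preserves the LP value. Keeping only the tightest lines preserves it when the intervals are implied. With exact intervals and three hidden layers, keeping only the tightest lines, or any larger family with slopes bounded by a constant, can lose an exponential factor in the certified radius and makes that radius NP-hard to approximate.

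## Appendix

### A.1 Proof of Theorem 1

Let $V_k(\nu)=\min_{\mathcal R_k}\nu\cdot\mathbf a^{(k)}$, so that $V_0(\nu)=\min_{\mathbb B}\nu\cdot\mathbf x$ and $\gamma_{\rm LP}=b+V_L(\mathbf w)$. Fix $k\ge1$ and a vector $\nu$ on layer $k$.

For $j$ in that layer, let $\varphi_j$ be the convex envelope of $\nu_j\sigma$ on $I_j$, extended by $+\infty$ outside $I_j$. On $I_j$ it equals $\nu_j\underline\sigma_j$ if $\nu_j\ge0$ and $\nu_j\overline\sigma_j$ otherwise. Minimizing over $\mathbf a^{(k)}$ first gives

$$V_k(\nu)=\min_{\mathcal R_{k-1}}\sum_j\varphi_j(z_j),\qquad z_j=\mathbf W^{(k)}_{j,:}\mathbf a^{(k-1)}+b_j.$$

By convex biconjugacy, for every real $z$,

$$\varphi_j(z)=\sup_{\lambda_j\in\mathbb R}\Big(\lambda_jz+\min_{I_j}g_j\Big).$$

If $z\in I_j$, the supremum is attained at any finite one-sided derivative of $\varphi_j$ at $z$, and these derivatives lie in $\nu_jS_j$. For $j\notin J$, we have $z_j\in I_j$ throughout $\mathcal R_{k-1}$, so we may restrict $\lambda_j$ to $\nu_jS_j$.

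Let $\Lambda$ be the product of the sets $\nu_jS_j$ for $j\notin J$ and $\mathbb R$ for $j\in J$. The expression $\sum_j(\lambda_jz_j+\min_{I_j}g_j)$ is continuous and concave on the convex set $\Lambda$. It is affine on the compact convex set $\mathcal R_{k-1}$. The minimax theorem (Sion 1958) lets us exchange the minimum and the supremum:

$$V_k(\nu)=\sup_{\lambda^{(k)}\in\Lambda}\Big[\lambda^{(k)}\cdot\mathbf b^{(k)}+\sum_j\min_{I_j}g_j+V_{k-1}\big((\mathbf W^{(k)})^\top\lambda^{(k)}\big)\Big]. \tag{4}$$

Applying (4) for $k=L,\dots,1$ proves the first claim.

With $J=[N]$ we obtain $\gamma_{\rm LP}=\sup_{\mathbb R^N}D$. Every neuron has a nonzero outgoing weight, so each $\nu_j$ is an affine function of $\lambda$ that is not identically zero. The vectors $\lambda$ with all $\nu_j\ne0$ are therefore dense, and they are feasible for $\gamma_\infty$. Continuity of $D$ gives $\gamma_\infty=\gamma_{\rm LP}$. Under Condition 1, take $J=\emptyset$. □

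### A.2 Proof of Theorem 2, parts 1 and 2

Since $F\equiv1$, Equations (2) and (3) give, for every $\lambda$ and every $x\in\mathbb B$,

$$1-D(\lambda)=\sum_{j=0}^N\Big(g_j(z_j(x))-\min_{I_j}g_j\Big). \tag{5}$$

Every term is nonnegative when the intervals are valid. Define

$$\xi_i=\frac{\lambda(Z_i^+)+\lambda(Z_i^-)}\omega,\qquad \mu_r=\lambda(Y_r^+)+\lambda(Y_r^-).$$

For the network of Table 3, Equation (1) reads

$$\begin{aligned}
&\nu(Z_i^\pm)=\pm\omega,\qquad \nu(A_3^\pm)=\pm T,\\
&\nu(Y_r^\pm)=\pm\frac\omega Kf_r(\xi),\qquad \nu(A_2^\pm)=\lambda(A_3^\pm),\qquad \nu(C_2)=-2\omega\sum_i\xi_i,\\
&\nu(X_r^\pm)=\pm M\big(\mu_r-\kappa\lambda(A_2^+)\big),\\
&\nu(C_1)=-2\lambda(C_2)-2\sum_r\mu_r+\delta\big(\lambda(A_2^+)+\lambda(A_2^-)\big).
\end{aligned} \tag{6}$$

The input coefficient $\nu^{(0)}$ is the sum of the first-layer multipliers.

Let $\epsilon=1$, let the intervals be exact, and suppose that $H$ is 2-colorable. Let $\xi$ be $c$ times the sign vector of Lemma 1. Then $c/4\le|f_r(\xi)|\le1$ for all $r$.

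*Choice of lines.* We choose tightest lines as follows.

- Let $m$ be the chord slope for the neurons $Z_i^\pm$. Give $Z_i^-$ the upper slope $m$ and $Z_i^+$ the lower slope $m+\xi_i$. This is allowed by (P1) and realizes the chosen $\xi$.
- Give $A_k^\pm$ the slope $m_k$, as allowed by (P2). Then $\lambda(A_3^\pm)=\pm Tm_3$ and $\lambda(A_2^\pm)=\pm Tm_2m_3$.
- Exactly one of $Y_r^\pm$ has a negative coefficient $\nu$. Give it the chord slope $m'$, and give the other the lower slope $m'+\zeta_r$, where
$$\zeta_r=\frac{K\tau m_2m_3}{\omega|f_r(\xi)|}\in(0,c].$$
This is allowed by (P1). It yields $\mu_r=\tau m_2m_3=\kappa\lambda(A_2^+)$, so $\nu(X_r^\pm)=\lambda(X_r^\pm)=0$.
- Give $C_2$ and $C_1$ any tightest lines.

*The loss.* By (5), $1-D(\lambda)\le\sum_j\operatorname{osc}_{I_j}g_j$. By (P2), the four neurons $A_k^\pm$ contribute at most $16T\delta^2=\frac14$.

Every other interval has length at most $4$, and $\sigma(z)-sz$ is $1$-Lipschitz for $s\in[0,1]$. Each remaining term, including that of the input, is therefore at most $4|\nu_j|$. By (6) and $K\tau\le\omega/16$, the coefficients obey the following bounds.

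| Terms | Bound on the sum of $\lvert\nu_j\rvert$ |
|---|---|
| all $Z_i^\pm$ | $2(n+1)\omega$ |
| all $Y_r^\pm$ | $2\omega\le(n+1)\omega$ |
| $C_2$ | $(n+1)\omega$ |
| $C_1$ | $3(n+1)\omega$ |
| input | $3(n+1)\omega$ |

These terms contribute at most $40(n+1)\omega=\frac15$. Thus $D(\lambda)\ge1-\frac14-\frac15>\frac12$, which proves part 2.

*Unrestricted multipliers.* For arbitrary $H$, make the same choices with $\xi=0$, except at the neurons $Y_r^\pm$. There $\nu(Y_r^\pm)=0$, and we set $\lambda(Y_r^+)=\tau m_2m_3$ and $\lambda(Y_r^-)=0$ directly.

Again $\nu(X_r^\pm)=0$. The neurons $Y_r^\pm$ contribute at most $4K\tau\le\omega$, which is below their earlier allowance of $4(n+1)\omega$. The other estimates are unchanged, so $D(\lambda)>\frac12$. Theorem 1 with $J=[N]$ gives $\gamma_\infty=\gamma_{\rm LP}\ge D(\lambda)$, which proves part 1. □

### A.3 Proof of Theorem 2, part 3

Let $\epsilon\ge\eta$, and take any valid intervals. Suppose that $\gamma_B\ge0$. The supremum is attained, so some $\lambda$ has $D(\lambda)\ge0$ and $|\lambda_j|\le B|\nu_j|$ for all $j$. We show that $H$ is 2-colorable.

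Every term of (5) lies in $[0,1]$ for all $x\in[-\eta,\eta]$. Hence, for every neuron $j$,

$$\operatorname*{osc}_{x\in[-\eta,\eta]}\big(\nu_j\sigma(z_j(x))-\lambda_jz_j(x)\big)\le1. \tag{7}$$

*Step 1: $\lambda(A_2^+)$ is large.* Apply (7) to $A_k^+$ at $x=0$ and $x=\eta$. If $\nu(A_k^+)>0$, then (P3) gives

$$\lambda(A_k^+)\ge c\,\nu(A_k^+)-\frac1{\Delta v_k}.$$

By (P3) and the choice of $T$, we have $1/\Delta v_3\le cT/4$ and $1/\Delta v_2\le c^2T/4$. Since $\nu(A_3^+)=T$, we obtain first $\nu(A_2^+)=\lambda(A_3^+)\ge cT/2$, and then $\lambda(A_2^+)\ge c^2T/4$. Therefore

$$\kappa\lambda(A_2^+)\ge\frac{c^2\tau}4.$$

*Step 2: every $\mu_r$ is positive.* Apply (7) and (P4) to $X_r^+$. This gives $|\nu(X_r^+)|\le1/(c\eta^3)$. By (6),

$$|\mu_r-\kappa\lambda(A_2^+)|\le\frac1{Mc\eta^3}=\frac{c^2\tau}8.$$

With Step 1, it follows that $\mu_r\ge c^2\tau/8$.

*Step 3: $\xi$ avoids every plank.* The slope bound at $Y_r^\pm$ and (6) give $\mu_r\le2B\frac\omega K|f_r(\xi)|$. Thus, for all $r$,

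$$|f_r(\xi)|\ge\frac{c^2\tau K}{16B\omega}=\frac{c^4}{64B}.$$

*Step 4: $\xi$ is bounded.* The slope bound at $Z_i^\pm$ gives $|\xi_i|\le2B$. For a second bound, apply (7) to $Z_i^\pm$ at $x=0$ and $x=\eta$. Since $\sigma$ is $1$-Lipschitz, (P3) gives

$$|\lambda(Z_i^\pm)|\le\omega+\frac1{|\Delta q_3|}\le\frac2{c\eta}.$$

Hence $|\xi_i|\le4/(c\eta\omega)$, and so $\|\xi\|_\infty\le\rho$.

Since $Q>128B\rho/c^4$, Steps 3 and 4 give $|f_r(\xi)|>2\|\xi\|_\infty/Q$ for every $r$. By Lemma 1, $H$ is 2-colorable. □

### A.4 Proof of Theorem 4

*A small witness.* Suppose that $\gamma_{\rm tight}\ge0$. For some choice of the signs of the $\nu_j$, the conditions $\lambda_j\in\nu_jS_j$ and $D(\lambda)\ge0$ form a feasible linear system of polynomial size, with auxiliary variables for $D$. Such a system has a solution of polynomial bit length (Schrijver 1986, Chapter 10).

We can therefore compute from the input length a polynomially bounded integer $E$ with the following property. Whenever $\gamma_{\rm tight}\ge0$, there is $\lambda^*$ such that

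- $D(\lambda^*)\ge0$,
- $|\lambda_j^*|\le|\nu_j(\lambda^*)|$ for all $j$, and
- every nonzero $|\lambda_j^*|$ lies in $[2^{-E},2^E]$.

*The test.* Start with $U_j=2^E$ for all $j$, and consider the polytope

$$P=\{\lambda: D(\lambda)\ge0,\ |\lambda_j|\le U_j\text{ for all }j\}.$$

Repeat the following steps.

1. If $P$ is empty, reject.
2. Otherwise, look for $j$ with $U_j>0$ and $\max_P|\nu_j|\le U_j/2$. If there is none, accept.
3. Halve this $U_j$, and replace it by $0$ if it falls below $2^{-E}$.

There are at most $N(2E+1)$ updates, and each round solves at most $2N+1$ linear programs. The test thus runs in polynomial time.

If $\gamma_{\rm tight}\ge0$, then $\lambda^*\in P$ initially. It stays in $P$, because at each update $|\lambda^*_j|\le|\nu_j(\lambda^*)|\le U_j/2$, and a value below $2^{-E}$ must be zero. Hence the test accepts.

*What acceptance implies.* Suppose that the test accepts, and let $B\ge4$. For each $j$ with $U_j>0$, the affine function $y_j=\nu_j/U_j$ satisfies $\max_P|y_j|>\frac12$. Consider the sets $\{|y_j|\le1/B\}$, and discard those that miss $P$.

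For each remaining set, $y_j$ takes on $P$ both a value of modulus at most $\frac14$ and a value of modulus above $\frac12$. Its range on $P$ is thus longer than $\frac14$. Within the affine hull of $P$, the set is therefore a plank of relative width less than $8/B$. The total relative width is less than $8N/B$.

If no set remains, then $P$ is not covered. Otherwise $P$ is a convex body in its affine hull, of dimension $d$ with $1\le d\le N$. For $B=8N^{3/2}$, the total relative width is less than $1/\sqrt N\le2/(1+\sqrt d)$, so the planks do not cover $P$ by the theorem of Bakaev and Yehudayoff. For $B=8N$, the total is less than $1$, and Bang's conjecture gives the same conclusion.

Take an uncovered point $\lambda\in P$. If $U_j>0$, then $|\lambda_j|\le U_j<B|\nu_j|$. If $U_j=0$, then $\lambda_j=0$. So $\lambda$ is realized by lines with slopes in $[-B,B]$, and $\gamma_B\ge D(\lambda)\ge0$. □
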